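# On the Optimality of Self-Supervised Pre-training: Linear Probes and the Value of Fine-Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A self-supervised model is commonly used by freezing its representation and fitting a linear head. Existing theory bounds the risk of this pipeline, but does not say whether fine-tuning, or any other use of the data, could do much better. We answer this question for pre-training signals that give unbiased estimates of a kernel, including contrastive pairs and masked prediction. For every algorithm that uses $m$ pre-training examples and $n$ labels, there is a linear probe, pre-trained on $m+m'$ examples, whose worst-case risk at every instance is at most a constant times that of the algorithm, plus $\tilde O(1/n+n/m')$. The bound does not depend on the architecture or dimension, and needs no identifiability or eigengap condition. The term $n/m'$ is sharp up to logarithms. For Gaussian tasks observed in white noise, $\tilde O(n^2/\epsilon)$ extra examples reduce the constant to $1+\epsilon$. The optimal risk over all algorithms is then given by the effective dimension of the posterior-mean kernel.

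## 1 Introduction

Self-supervised learning divides its work into two stages. A representation is learned from unlabeled data, and a few labels are then used to fit a predictor on top of it. In the simplest version, the *linear probe*, the labels never change the representation.

Tinati and Tu (2026) identify two questions that drive the theory of this pipeline. When does it beat training from scratch? And when do further pre-training examples stop helping? They ask for an instance-optimal theory. As a step toward one, they compute the limiting risk of one two-stage estimator in a regular model of fixed dimension.

An instance-optimal theory has to compare the pipeline with *every* way of using the data. This is easy when pre-training identifies the representation, since a probe then competes with an oracle. But identification takes a sample size that grows with the complexity of the model. Before that point, fine-tuning might extract features from the labels that pre-training has missed. Its advantage could plausibly grow with the model and depend on the details of the architecture.

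**Our contribution.** We show that this advantage obeys a bound that is free of the model: $n$ labels are worth at most about $n^2$ pre-training examples for the purpose of learning features. Suppressing logarithms and signal-to-noise constants, the results are as follows.

- **Probes compete with every algorithm (Theorem 5.1).** Given any learner, a probe with $m'$ extra pre-training examples matches its worst-case risk at all instances simultaneously, up to a constant factor and an additive $1/n+n/m'$.
- **The overhead is sharp (Proposition 6.1).** Throughout the range $n\le m\ll n^2$, there are contrastive models in which every probe loses an arbitrarily large factor, plus order $n/m$, to training from scratch.
- **The optimal risk has a formula (Theorems 5.2 and 5.3).** For Gaussian tasks observed in white noise, the factor is $1+\epsilon$. Under any prior on the representation, ridge regression on the posterior-mean kernel is optimal in this sense. The same holds for sampled labels, up to a fourth-moment term.

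None of these results requires the representation to be learned accurately.

## 2 Related Work

The closest work is Tinati and Tu (2026). For $m/n\to\alpha$, they show that $n$ times the excess risk of a least-squares probe converges to a degrees-of-freedom term plus a pre-training term of order $1/\alpha$. They allow general smooth losses, but need fixed dimension and a nondegenerate Hessian modulo symmetry. Finite-sample upper bounds are given by HaoChen et al. (2021), Lee et al. (2021), Cabannes et al. (2023), Ge et al. (2024) and Zhai et al. (2024). These guarantees depend on the complexity of the representation class or on the accuracy of the learned features. Li et al. (2024) and Njaradi et al. (2026) optimize the representation within high-dimensional linear models. We know of no earlier comparison of probes with all learners that is uniform over representation classes.

Our task class, the unit ball of the pre-training kernel, follows Johnson et al. (2023) and Zhai et al. (2024). When the kernel is *known*, near-optimality of linear estimators is classical (Pinsker, 1980; Donoho et al., 1990). An unknown kernel gives a union of ellipsoids. Such a class can contain sparse problems, on which linear estimators fail badly (Donoho and Johnstone, 1998). Using the replica method, Cui et al. (2023) find that ridge regression is Bayes-optimal for particular random networks. Chua et al. (2021) show that fine-tuning helps when tasks share a representation only approximately, which is outside our model.

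The chain-rule argument in Lemma 4.1 is borrowed from correlation rounding (Montanari, 2008; Barak et al., 2011). We also use the I-MMSE identities of Guo et al. (2005, 2011) and a Jensen bound for Gaussian processes due to Opper and Vivarelli (1999).

## 3 Problem Formulation

Let $\mu$ be a fixed downstream input distribution on $\mathcal X$. Let $e:\mathcal X\to\mathbb R^d$ satisfy $\mathbb E[e(X)e(X)^\top]=I$ for $X\sim\mu$. We identify $f\in\mathbb R^d$ with the function $f(x)=\langle f,e(x)\rangle$, so that $\|f\|$ is its $L^2(\mu)$ norm. We identify a matrix $K$ with the kernel $K(x,x')=e(x)^\top Ke(x')$. No bound depends on $d$. The span of $e$ may therefore contain every function on a finite input space, or every network of a given architecture with finite-precision weights.

A *model* is a set $\Omega$ of instances. An instance $\omega$ specifies a pre-training distribution $P_\omega$ and a representation $\psi_\omega$ with coordinates in the span of $e$. Its kernel and its tasks are
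$$
K_\omega(x,x')=\langle\psi_\omega(x),\psi_\omega(x')\rangle,\qquad
B_\omega=\{\langle\theta,\psi_\omega\rangle:\|\theta\|\le1\}=\{K_\omega^{1/2}\theta:\|\theta\|\le1\}.
$$
We take $\Omega$ to be standard Borel, $\omega\mapsto(P_\omega,K_\omega)$ measurable, and the $P_\omega$ dominated by a common $\sigma$-finite measure.

**Assumption 3.1.** For all $\omega$, we have $0\preceq K_\omega\preceq I$, and:

1. For each symmetric matrix $H$ there is a statistic $T_H$, not depending on $\omega$, with $\mathbb E_{P_\omega}T_H=\langle H,K_\omega\rangle$ and $\mathbb E_{P_\omega}T_H^2\le\kappa\|H\|_F^2$.
2. $\mathbb E[K_\omega(X,X)\,e(X)e(X)^\top]\preceq bI$. It suffices that $K_\omega(x,x)\le b$.

This assumption is in force throughout. Section 6 verifies it for standard pre-training signals.

The pre-training data are $D_m=(z_1,\dots,z_m)$, i.i.d. from $P_\omega$. Given $\omega$, the task $f$ and its labels are independent of these data. The labeled sample $S$ consists of $n$ i.i.d. pairs
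$$
x_i\sim\mu,\qquad y_i=f(x_i)+\sigma\varepsilon_i,\qquad \varepsilon_i\sim\mathcal N(0,1).
$$

**Notation.** We write
$$
t=n/\sigma^2,\qquad L=1+\log(1+t),\qquad \beta=1+b/\sigma^2,
$$
and assume $t\ge1$. The singular values of a matrix are $s_1\ge s_2\ge\cdots$, with $s_i=0$ for $i>d$. Under a prior on $\omega$, put $K=K_\omega$, $\bar K_j=\mathbb E[K\mid D_j]$ and $K_j^V=\mathbb E[K\mid D_j,V]$.

### 3.1 Learners, Probes, and Downstream Risk

A *learner* $\mathcal A$ is any measurable, possibly randomized, map from $(D_m,S)$ to a predictor $\hat f$. It may know the model and use unlimited computation. This covers every form of fine-tuning, joint training and, for $m=0$, training from scratch. Its excess risk at an instance is
$$
R(\mathcal A;\omega)=\sup_{f\in B_\omega}\mathbb E\|\hat f-f\|^2 .
$$

A *probe* uses the pre-training data alone to compute a matrix $0\preceq A\preceq I$. It freezes the features $\varphi(x)=A^{1/2}e(x)$ and fits the head $\frac1n\sum_iy_i\varphi(x_i)$. Thus
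$$
\hat f=A\hat y,\qquad \hat y=\frac1n\sum_{i=1}^ny_ie(x_i).
$$
All our probes have $A=A_{\hat K}:=t\hat K(I+t\hat K)^{-1}$ for a learned kernel $\hat K$. This is ridge regression on the features $\hat K^{1/2}e(x)$, with the population Gram matrix in place of the empirical one.

> **Goal.** Determine how many additional pre-training examples a probe needs in order to match an arbitrary learner at every instance of an arbitrary model.

## 4 Information Flow in the Two-Stage Pipeline

The following functions describe linear prediction:
$$
\mathcal R_t(A,K)=\operatorname{tr}[(I-A)K(I-A)^\top]+\frac{\|A\|_F^2}{t},\qquad
\phi_t(K)=\operatorname{tr}[K(I+tK)^{-1}],\qquad
\lambda_t(K)=\log\det(I+tK).
$$
The first is bias plus variance. Its minimum over $A$ is $\phi_t(K)$, attained at $A_K$. Note that $\phi_t(K)$ equals $\sigma^2/n$ times the effective dimension $\operatorname{tr}[K(K+I/t)^{-1}]$.

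Our arguments reveal extra information to the probe and then remove it. The removal rests on two facts. First, a small amount of information can move the posterior-mean kernel only during a short part of the pre-training run.

**Lemma 4.1 (Side information).** *Fix a prior. If $V$ is independent of $(z_i)_{i\ge1}$ given $\omega$, then for every $j$,*
$$
\sum_{i\ge j}\mathbb E\|K_i^V-\bar K_i\|_F^2\le4\kappa\,I(V;\omega\mid D_j).
$$

Second, labels carry little information once a probe predicts them well.

**Lemma 4.2 (Information in labels).** *Let $f$ be a random task and $W$ any random variable. Suppose the inputs and noise in $S$ are independent of $(\omega,f,W)$. Then*
$$
I(S;\omega\mid W)\le\tfrac12\,\mathbb E\,\lambda_t\big(\mathbb E[ff^\top\mid W]\big).
$$
*The same bound holds for the observation $Y=f+t^{-1/2}\xi$, with independent $\xi\sim\mathcal N(0,I)$.*

Neither bound involves the size of $\Omega$. Since $\lambda_t(K)\le tL\phi_t(K)$ for $0\preceq K\preceq I$, the two bounds reinforce each other. A better probe leaves less information in the labels, and that information is absorbed by fewer pre-training examples.

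## 5 Main Results: Optimality of the Linear Probe

### 5.1 Worst-Case Tasks

**Theorem 5.1 (Main result).** *There is a universal constant $C$ with the following property. For every model, every learner $\mathcal A$ that uses $m\ge0$ pre-training examples and $n$ labels, and every $m'\ge1$, there is a probe $\mathcal P$ that uses $m+m'$ pre-training examples and $n$ labels and satisfies*
$$
R(\mathcal P;\omega)\le C\beta\left(R(\mathcal A;\omega)+\frac{\sigma^2}{n}+\frac{\kappa L^2}{\sigma^2}\cdot\frac{n}{m'}\right)\qquad\text{for all }\omega\in\Omega .
$$

One probe works for all instances. It therefore inherits any adaptivity that $\mathcal A$ has, for example to sparsity, smoothness or depth. Taking $\mathcal A$ to be minimax shows that probes attain the minimax rate of every model, up to the stated overhead.

**Downstream-only baseline.** Take $m=0$ and $m'\ge\kappa t^2L^2$. Then pre-training followed by a probe matches any from-scratch algorithm at every instance, up to the factor $C\beta$ and an additive term of order $\beta\sigma^2/n$. That term is the cost of fitting a constant number of parameters. Proposition 6.1 shows that no such guarantee holds for $m'=o(n^2)$.

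### 5.2 The Exact Optimal Risk for Random Tasks

To obtain sharp constants, we draw the head at random, $\theta\sim\mathcal N(0,I)$, so that $f\sim\mathcal N(0,K_\omega)$. We start with the standard white-noise idealization of $n$ labels,
$$
Y=f+t^{-1/2}\xi,\qquad\xi\sim\mathcal N(0,I).
$$
Here the probe $A_{\hat K}Y$ is exactly ridge regression. Given a prior on $\omega$, let $r_m$ be the smallest Bayes risk of any learner that sees $(D_m,Y)$. Let
$$
\ell_m=\mathbb E\,\phi_t(\bar K_m)=\frac{\sigma^2}{n}\,\mathbb E\operatorname{tr}\Big[\bar K_m\Big(\bar K_m+\frac{\sigma^2}{n}I\Big)^{-1}\Big]
$$
be the Bayes risk of the probe with kernel $\bar K_m$.

**Theorem 5.2 (Exact optimality).** *Let $\epsilon>0$ and $m'\ge48\kappa t^2L(L+1/\epsilon)$.*

*(a) For every prior and every $m$,*
$$
\sum_{j\ge m}(\ell_j-r_j)\le6\kappa t^2L\,\ell_m
\qquad\text{and}\qquad
\frac{\ell_{m+m'}}{1+\epsilon}\le r_m\le\ell_m .
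$$

*(b) For every learner that sees $(D_m,Y)$, there is a probe that sees $(D_{m+m'},Y)$ whose risk, averaged over $f\sim\mathcal N(0,K_\omega)$, is at most $1+\epsilon$ times that of the learner at every $\omega$.*

The first inequality in (a) bounds the total benefit of fine-tuning over the entire remaining pre-training run. At all but $6\kappa t^2L/\epsilon$ of the sample sizes $j\ge m$, no algorithm improves on the probe by more than $\epsilon\ell_m$, even when both see the same data.

Part (a) also determines the marginal value of pre-training data. Up to a shift of $m'$ in the sample size, it is the decrease in the effective dimension of $\bar K_m$. The floor is $\mathbb E\phi_t(K)$, which is asymptotic to $\sigma^2\,\mathbb E\operatorname{rank}(K)/n$ as $n\to\infty$. This is the degrees-of-freedom term of Tinati and Tu. The remainder $\ell_m-\mathbb E\phi_t(K)$ plays the role of their interaction term, and it now describes the best of all algorithms.

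**Which pre-training loss to use.** Let $\mathcal L_\omega(\hat K)=\|\hat K\|_F^2-2\langle\hat K,K_\omega\rangle$. For contrastive pairs, this is the population spectral contrastive loss of HaoChen et al. (2021). Among kernels computed from $D_m$, its Bayes average is minimized by $\bar K_m$, and the excess of $\hat K$ is $\mathbb E\|\hat K-\bar K_m\|_F^2$. By Lemma B.1(i), every learned $\hat K\succeq0$ therefore satisfies
$$
\mathbb E\|A_{\hat K}Y-f\|^2\le\ell_m+t\,\big(\mathbb E\mathcal L_\omega(\hat K)-\mathbb E\mathcal L_\omega(\bar K_m)\big).
$$
So any method that comes close enough to the best *achievable* spectral loss is nearly optimal downstream. It does not have to approach the population minimizer.

We now return to sampled labels, keeping the Gaussian task. Let $r_{m,n}$ be the optimal Bayes risk. Let $\ell_{m,n}$ be the Bayes risk of ordinary kernel ridge regression with kernel $\bar K_m$,
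$$
\hat f(x)=\bar K_m(x,x_{1:n})\big(\bar K_m(x_{1:n},x_{1:n})+\sigma^2I\big)^{-1}y_{1:n}.
$$

**Theorem 5.3 (Sampled labels).** *Fix a prior, $\epsilon>0$, and integers $0\le n_0\le n$ and $1\le n_1\le n$. Let $Q$ be the infimum of $\mathbb E(\hat f(X)-f(X))^4$ over learners with $m$ pre-training examples and $n_0$ labels. If $m'\ge384\kappa\beta(n/n_1)t^2L(L+1/\epsilon)$, then*
$$
\ell_{m+m',\,n+n_1}\le(1+\epsilon)\left[\Big(1+\frac{\beta n_0}{n_1}\Big)r_{m,n}+\frac{\beta(n-n_0)}{2n_1}\cdot\frac{Q}{\sigma^2}\right],
$$
*where the last term is zero if $n_0=n$.*

For $n_0=n_1=n$, this gives $\ell_{m+m',2n}\le(1+\epsilon)(1+\beta)r_{m,n}$ with no further condition. For $n_0\ll n_1\ll n$ and bounded $\beta$, the probe is $(1+\epsilon+o(1))$-optimal with $(1+o(1))n$ labels, provided $Q\ll\sigma^2r_{m,n}n_1/n$. This condition asks that prediction errors be small relative to the noise in a fourth-moment sense.

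## 6 Examples

### 6.1 Contrastive Pre-training

Let $z=(x,x^+)$ consist of two views that are i.i.d. given a latent object, each with marginal $\mu$. Suppose that their joint density with respect to $\mu\otimes\mu$ is at most $\kappa$. Put $K_\omega=\mathbb E[e(x)e(x^+)^\top]$. This matrix is positive semidefinite, and it has norm at most one by Cauchy–Schwarz.

The statistic $T_H=H(x,x^+)$ has mean $\langle H,K_\omega\rangle$. Its second moment is at most $\kappa\iint H^2\,d\mu\,d\mu=\kappa\|H\|_F^2$. If $\mathcal X$ is finite and $e$ spans $L^2(\mu)$, then $K_\omega(x,x')$ is the pair density itself, and $b=\kappa$. Nothing is assumed about the family of pair distributions beyond these conditions.

A Gaussian version corresponds to the linear spectral example of Tinati and Tu. Let $e(x)=x$, and let $(x,x^+)$ be jointly Gaussian with identity marginal covariances. Suppose the cross-covariance $K\succeq0$ has rank at most $k$ and norm less than one. Isserlis' formula gives
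$$
\mathbb E(x^\top Hx^+)^2=\langle H,K\rangle^2+\|H\|_F^2+\operatorname{tr}(HKHK),\qquad
\mathbb E[(x^\top Kx)\,xx^\top]=(\operatorname{tr}K)I+2K .
$$
Hence $\kappa=b=k+2$, whatever the ambient dimension.

### 6.2 Masked and Next-Token Prediction

Let $x\sim\mu$ be a context and $s$ a target with $\|s\|\le1$, such as a one-hot token. Let $\psi_\omega(x)=\mathbb E[s\mid x]$. The tasks are then linear in the token probabilities, as in Saunshi et al. (2021).

Group two independent draws into one example $z=(x,s,x',s')$, and set $T_H=H(x,x')\langle s,s'\rangle$. Assumption 3.1 holds with $\kappa=b=1$. The overhead is independent of the vocabulary, the context length and the family of conditional distributions.

### 6.3 A Hidden Feature: Sharpness of the Overhead

Call a learner *label-linear* if $\hat f=\sum_ih_iy_i$, where the $h_i$ depend only on the pre-training data and the labeled inputs. This includes all probes, as well as least squares and ridge regression on any frozen features.

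**Proposition 6.1.** *Let $\sigma=1$. For every $M\ge1$ there is $c>0$ such that the following holds whenever $n\le m\le cn^2$. There are a contrastive model with $\kappa=2$ and $b\le1$, and a learner $\mathcal A$ that uses no pre-training data, such that every label-linear learner $\mathcal P$ with $m$ pairs satisfies*
$$
\max_\omega R(\mathcal P;\omega)\ge M\max_\omega R(\mathcal A;\omega)+c\,\frac nm .
$$
*The same conclusion holds for Gaussian tasks observed in white noise and rules of the form $A(D_m)Y$.*

Thus the term $n/m'$ in Theorem 5.1 and the threshold $n^2$ in Theorem 5.2 are both optimal up to logarithms. The reason is that a feature of variance $a$ shifts the labels by $\sqrt a$ but shifts the pair density only by $a$. For the weakest features that matter, $a\asymp1/n$, and pre-training needs order $n^2$ examples to detect them.

## 7 Conclusion and Discussion

For pre-training signals that are unbiased for the task kernel, the statistical cost of freezing the representation is $\tilde\Theta(n^2)$ pre-training examples in the worst case over models. For Gaussian tasks, the optimal risk is described by the posterior-mean kernel, and the spectral loss is the objective that produces it.

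The results have limits. They concern sample size and not computation: the prior-free probes come from a minimax theorem, and posterior means may be intractable. The downstream input distribution is fixed and known, and the label noise is Gaussian. The constant in Theorem 5.1 is large, and we do not know whether the logarithms are needed. Extending the comparison to unknown input distributions, and to computationally bounded learners, are natural next problems.

## Appendix A. Structure of the Proofs

A minimax argument (Lemma B.3) reduces the instance-wise claims to claims about an arbitrary prior. We then introduce labeled samples that exist only in the analysis.

For Theorem 5.1, we run the competing learner on these samples. Its outputs show that the posterior-mean kernel, given the samples, has few large eigenvalues and that these cover the task. For Theorem 5.2, we use the samples to replace the Bayes learner by a linear map.

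In both cases, Lemmas 4.1 and 4.2 remove the auxiliary samples. This gives a recursion for the risk of the best probe, which Lemma B.2 solves. Theorem 5.3 follows by exchanging sampled labels for white noise one at a time.

## Appendix B. Preliminaries

**Proof of Lemma 4.1.** Let $p$ and $p'$ be the conditional densities of $z_{i+1}$ given $(D_i,V)$ and given $D_i$. Both are mixtures of the $P_\omega$. Fix the conditioning variables and put $H=K_i^V-\bar K_i$. By Assumption 3.1 and Cauchy–Schwarz,
$$
\|H\|_F^2=\int T_H(p-p')\le\Big(2\int T_H^2(p+p')\Big)^{1/2}\Big(\int(\sqrt p-\sqrt{p'})^2\Big)^{1/2}\le2\sqrt\kappa\,\|H\|_F\sqrt{\mathrm{KL}(p\,\|\,p')}.
$$
Hence $\mathbb E\|H\|_F^2\le4\kappa I(V;z_{i+1}\mid D_i)$. By the chain rule and data processing, these mutual informations sum over $i\ge j$ to at most $I(V;\omega\mid D_j)$. ∎

**Proof of Lemma 4.2.** Data processing gives $I(S;\omega\mid W)\le I(S;f\mid W)$. Put $\bar C=\mathbb E[ff^\top\mid W]$ and $G=\sigma^{-2}\sum_ie(x_i)e(x_i)^\top$. Given $W$ and the inputs, the Gaussian maximum-entropy bound limits the information to $\frac12\log\det(I+\bar C^{1/2}G\bar C^{1/2})$. Now use concavity of $\log\det$ and $\mathbb EG=tI$. For $Y$, take $G=tI$. ∎

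**Lemma B.1.** *Let $K,K'\succeq0$.*

*(i) $\min_A\mathcal R_t(A,K)=\mathcal R_t(A_K,K)=\phi_t(K)$, and $\mathcal R_t(A_{K'},K)\le\phi_t(K)+t\|K-K'\|_F^2$.*

*(ii) If $K\preceq I$, then $\lambda_t(K)\le tL\phi_t(K)$ and $\operatorname{tr}K\le(1+t)\phi_t(K)$.*

*(iii) Suppose a task has $\mathbb E[ff^\top]=K$, where $K$ satisfies Assumption 3.1(2). With $n$ sampled labels and a fixed $A$,*
$$
\mathbb E\|A\hat y-f\|^2\le\mathcal R_{n/(\sigma^2+b)}(A,K)\le\beta\,\mathcal R_t(A,K).
$$

**Proof.** (i) Completing the square gives $\mathcal R_t(A,K)=\phi_t(K)+\|(A-A_K)(K+I/t)^{1/2}\|_F^2$. Substitute $A_{K'}-A_K=t(I+tK')^{-1}(K'-K)(I+tK)^{-1}$.

(ii) Apply $\log(1+x)\le(1+\log(1+x))\,x/(1+x)$ to each eigenvalue of $tK$. The second bound is immediate.

(iii) Given $f$, the vector $\hat y$ has mean $f$ and covariance at most $n^{-1}\mathbb E_X[(f(X)^2+\sigma^2)e(X)e(X)^\top]$. Averaged over $f$, this is at most $n^{-1}(\sigma^2+b)I$. ∎

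Since $\mathcal R_t(A,\cdot)$ is affine, part (i) has the following consequence. If $\Sigma\succeq0$ is random, the smallest value of $\mathbb E\mathcal R_t(A(W),\Sigma)$ over rules $A(W)$ is $\mathbb E\phi_t(\mathbb E[\Sigma\mid W])$. In particular, it cannot increase when $W$ is enlarged.

**Lemma B.2 (Recursion).** *Let $(u_j)_{j\ge m}$ be nonnegative and nonincreasing. Suppose that $u_m\le e^L\Gamma$, and that $\sum_{i\ge j}(u_i-\Gamma)_+\le c\,u_j$ for all $j\ge m$. Then $u_{m+m'}\le(1+\epsilon)\Gamma$ whenever $m'\ge8c(L+1/\epsilon)$.*

**Proof.** Monotonicity gives $u_{j+h}\le\Gamma+cu_j/(h+1)$. Apply this $\lceil L\rceil$ times with $h=\lfloor4c\rfloor$. The resulting value is at most $\frac43\Gamma+4^{-L}e^L\Gamma\le3\Gamma$. Then apply it once with $h=\lfloor3c/\epsilon\rfloor$. The total number of steps is at most $4c(L+1)+3c/\epsilon\le 8c(L+1/\epsilon)$. ∎

**Lemma B.3 (Duality).** *Fix $j$ and a family $(\omega_\alpha,\Sigma_\alpha,\gamma_\alpha)$ with $\Sigma_\alpha\succeq0$ and $\gamma_\alpha<\infty$. Consider rules $A(D_j)$ with $0\preceq A\preceq\frac t{1+t}I$. These are exactly the rules $A_{\hat K}$ with $0\preceq\hat K\preceq I$. Suppose that, for each finitely supported prior on $\alpha$, some rule has $\mathbb E\mathcal R_t(A,\Sigma_\alpha)\le\mathbb E\gamma_\alpha$. Then a single rule has $\mathbb E_{\omega_\alpha}\mathcal R_t(A,\Sigma_\alpha)\le\gamma_\alpha$ for every $\alpha$.*

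**Proof.** The rules form a convex, weak-$*$ compact subset of the matrix-valued $L^\infty$ space of the dominating measure. Each risk is convex and continuous on $L^2(P_{\omega_\alpha}^{\otimes j})$, and is therefore weak-$*$ lower semicontinuous.

We use Sion's theorem: on a product of convex sets, the first compact, $\min\sup=\sup\min$ for a function that is convex and lower semicontinuous in the first variable and concave and upper semicontinuous in the second. It yields a rule satisfying any given finite set of the constraints. Each constraint defines a closed set, so compactness yields a rule satisfying all of them. ∎

## Appendix C. Proof of Theorem 5.1

Put $\eta=\max\{1/t,\ 320\kappa tL^2/m'\}$. If $\eta>1$, the zero predictor suffices, so assume $\eta\le1$. Project the output of $\mathcal A$ onto the unit ball of the span of $e$, and average out its randomization. Neither step increases the risk, and afterward $R(\mathcal A;\omega)\le4$. Define
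$$
\rho_\omega=R(\mathcal A;\omega)+\eta,\qquad N=N_\omega=\lfloor16t\rho_\omega\rfloor+1 .
$$
Since $t\rho_\omega\ge1$, we have $16t\rho_\omega<N\le17t\rho_\omega\le85t$.

**Step 1: each kernel has few large eigenvalues.** We claim that
$$
s_N(K_\omega)<\frac{N}{4t}. \tag{C.1}
$$
Suppose not, and let $v_1,\dots,v_N$ be leading orthonormal eigenvectors of $K_\omega$. Then $B_\omega$ contains all the points $\frac1{2\sqrt t}\sum_{i\le N}\pm v_i$.

Two such points that differ in one sign give the same law to $D_m$. The Kullback–Leibler divergence between their labeled samples is $1/2$, so the total variation distance is at most $1/2$. Under uniformly random signs, any estimator therefore gets each sign wrong with probability at least $1/4$. A wrong sign costs at least $1/(4t)$. Hence $R(\mathcal A;\omega)\ge N/(16t)>\rho_\omega$, a contradiction.

Let $g_i=\sqrt{s_i(K_\omega)}\,v_i$ for $i\le N$, with $g_i=0$ if $i>d$. Each $g_i$ lies in $B_\omega$, and (C.1) gives
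$$
K_\omega\preceq\sum_{i\le N}g_ig_i^\top+\frac N{4t}I. \tag{C.2}
$$

**Step 2: auxiliary samples.** Fix a finitely supported prior on pairs $(\omega,f^0)$ with $f^0\in B_\omega$, and put $\bar\rho=\mathbb E\rho_\omega$. Let $g$ be drawn uniformly from $g_1,\dots,g_N$. Let $f$ equal $f^0$ or $g$ according to an independent fair coin. Define
$$
\bar C_j=\mathbb E[ff^\top\mid D_j],\qquad p_j=\mathbb E\phi_t(\bar C_j)=\min_{A(D_j)}\mathbb E\mathcal R_t(A,ff^\top).
$$
The sequence $p_j$ is nonincreasing and at most one.

Let $S$ be a labeled sample for $f$. Let $U=(S_1,\dots,S_N)$ consist of labeled samples for $g_1,\dots,g_N$, with independent inputs and noise. Put
$$
\Delta_{1,j}^2=\mathbb E\|K_j^S-\bar K_j\|_F^2,\qquad
\Delta_{2,j}^2=\mathbb E\|K_j^N-\bar K_j\|_F^2,\qquad
\Delta_{3,j}^2=\mathbb E\frac{\|K_j^{N,U}-K_j^N\|_F^2}{N}.
$$

We bound the three corresponding amounts of information. Lemmas 4.2 and B.1(ii) give $I(S;\omega\mid D_j)\le\frac12tLp_j$. Next, $I(N;\omega\mid D_j)\le\log(85t)\le5tL\eta$.

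For the third, condition on $N=\nu$. The $S_i$ are independent given $\omega$, so the information in $U$ is at most the sum of the informations in the $S_i$. Lemma 4.2 and concavity of $\lambda_t$ give
$$
\frac1\nu I(U;\omega\mid D_j,N=\nu)\le\tfrac12\,\mathbb E\big[\lambda_t(\mathbb E[gg^\top\mid D_j,N])\mid N=\nu\big].
$$
Average over $\nu$, and use concavity again together with $\mathbb E[gg^\top\mid D_j]\preceq2\bar C_j$. The average is at most $\frac12\mathbb E\lambda_t(2\bar C_j)\le\mathbb E\lambda_t(\bar C_j)\le tLp_j$.

Apply Lemma 4.1 to $S$, to $N$, and to $U$ under each conditional prior given $N=\nu$. Adding the results,
$$
\sum_{i\ge j}\big(\Delta_{1,i}^2+\Delta_{2,i}^2+\Delta_{3,i}^2\big)\le20\kappa tL\,(p_j+\eta). \tag{C.3}
$$

**Step 3: the posterior-mean kernel has few large eigenvalues.** Let $j\ge m$ and $\hat g_i=\mathcal A(D_m,S_i)$. Let $\Pi$ project onto the orthogonal complement of $\hat g_1,\dots,\hat g_N$. It is a function of $(D_j,N,U)$, and $\|\Pi g_i\|\le\|g_i-\hat g_i\|$.

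Since $I-\Pi$ has rank at most $N$, eigenvalue interlacing and (C.2) give
$$
s_{2N}(K_j^{N,U})\le s_N(\Pi K_j^{N,U}\Pi)\le\frac N{4t}+\frac1N\,\mathbb E\Big[\sum_{i\le N}\|g_i-\hat g_i\|^2\ \Big|\ D_j,N,U\Big].
$$
The right side has expectation at most $\frac{17}4\bar\rho+\bar\rho\le6\bar\rho$. Weyl's inequality for singular values, together with $s_{N+1}(H)\le\|H\|_F/\sqrt N$, gives
$$
s_{3N}(\bar K_j)\le s_{2N}(K_j^{N,U})+\frac{\|K_j^{N,U}-K_j^N\|_F}{\sqrt N}+\|K_j^N-\bar K_j\|_F .
$$

Let $q=q(D_j)$ be a minimizer of $q/t+s_{q+1}(\bar K_j)$ over integers $q\ge0$, and call the minimum $\Xi_j$. Compare with the choice $3N-1$, and use $3\mathbb EN/t\le51\bar\rho$. This yields
$$
\mathbb E\,\Xi_j\le57\bar\rho+\Delta_{2,j}+\Delta_{3,j}. \tag{C.4}
$$

**Step 4: its leading eigenspace covers the task.** Let $\Pi_j$ project onto $q$ leading eigenvectors of $\bar K_j$, and let $\hat f=\mathcal A(D_m,S)$. Let $v$ be the unit vector along $(I-\Pi_j)\hat f$, or zero if that vector vanishes. Then
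$$
\|(I-\Pi_j)f\|\le\langle v,\hat f\rangle+\|\hat f-f\|\le\langle v,f\rangle+2\|\hat f-f\| .
$$
Since $f\in B_\omega$, we have $\langle v,f\rangle^2\le v^\top Kv$. The vector $v$ is a function of $(D_j,S)$ and is orthogonal to the range of $\Pi_j$. Hence
$$
\mathbb E\,v^\top Kv=\mathbb E\,v^\top K_j^Sv\le\mathbb E\,s_{q+1}(\bar K_j)+\Delta_{1,j}.
$$
Use $\Pi_j$ as a candidate in the definition of $p_j$, and apply (C.4):
$$
p_j\le\mathbb E\Big[\|(I-\Pi_j)f\|^2+\frac qt\Big]\le2\mathbb E\,\Xi_j+2\Delta_{1,j}+8\bar\rho\le122\bar\rho+2(\Delta_{1,j}+\Delta_{2,j}+\Delta_{3,j}).
$$

**Step 5: conclusion.** Put $u_j=p_j+\eta$ and $\Gamma=126\bar\rho$. Since $2x\le\eta+x^2/\eta$ and $\eta\le\bar\rho$,
$$
u_j\le\Gamma+(\Delta_{1,j}^2+\Delta_{2,j}^2+\Delta_{3,j}^2)/\eta .
$$
By (C.3), the summability condition of Lemma B.2 holds with $c=20\kappa tL/\eta$. Also $u_m\le2\le e^L\Gamma$. Our choice of $\eta$ ensures $m'\ge8c(L+1)$, so $p_{m+m'}\le2\Gamma$.

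Because $f=f^0$ with probability $1/2$, the rule $A=A_{\bar C_{m+m'}}$ satisfies $\mathbb E\mathcal R_t(A,f^0f^{0\top})\le504\,\mathbb E\rho_\omega$. The prior was arbitrary. Lemma B.3 therefore gives one rule with
$$
\mathbb E_\omega\mathcal R_t(A,f^0f^{0\top})\le504\rho_\omega\qquad\text{for all }\omega\text{ and all }f^0\in B_\omega .
$$
Finally, $f^0(x)^2\le K_\omega(x,x)$, so Lemma B.1(iii) bounds the risk of this probe by $504\beta\rho_\omega$. ∎

## Appendix D. Proof of Theorem 5.2

We use the following consequence of the Hermite expansion.

**Lemma D.1.** *Let $f\sim\mathcal N(0,K)$ and $Y=f+t^{-1/2}\xi$. Let $Y_1,Y_2,Y_3$ be independent copies of $Y$, independent of $(f,Y)$. For a smooth $F:\mathbb R^d\to\mathbb R^d$ with polynomially bounded Jacobian, put*
$$
A=\int_{\mathbb S^2}\nabla F(w_1Y_1+w_2Y_2+w_3Y_3)\,dw,
$$
*where $dw$ is the uniform probability measure. Then $\mathbb E\mathcal R_t(A,K)\le\mathbb E\|F(Y)-f\|^2$.*

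**Proof.** Put $\Sigma=K+I/t$, $Z=\Sigma^{-1/2}Y$ and $G(z)=F(\Sigma^{1/2}z)$. Let $G=\sum_lG_l$ be the decomposition into Hermite components of degree $l$. Since $\mathbb E[f\mid Z]$ is linear in $Z$,
$$
\mathbb E\|F(Y)-f\|^2=\mathbb E\|G_1(Z)-f\|^2+\sum_{l\ne1}\mathbb E\|G_l(Z)\|^2 .
$$

The vectors $Z_w=\Sigma^{-1/2}\sum_iw_iY_i$ are standard Gaussian, with cross-covariance $\langle w,w'\rangle I$. Put $B=A\Sigma^{1/2}=\int\nabla G(Z_w)\,dw$. Gaussian integration by parts gives $G_1(z)=(\mathbb EB)z$. As $B$ is independent of $(f,Z)$,
$$
\mathbb E\mathcal R_t(A,K)=\mathbb E\|BZ-f\|^2=\mathbb E\|G_1(Z)-f\|^2+\mathbb E\|B-\mathbb EB\|_F^2 .
$$

The Jacobian $\nabla G_l$ is a Hermite component of degree $l-1$, with $\mathbb E\|\nabla G_l\|_F^2=l\,\mathbb E\|G_l\|^2$. Mehler's formula therefore gives
$$
\mathbb E\|B-\mathbb EB\|_F^2=\sum_{l\ge2}l\,\mathbb E\|G_l(Z)\|^2\iint\langle w,w'\rangle^{l-1}\,dw\,dw' .
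$$
By Archimedes' theorem, $\langle w,w'\rangle$ is uniform on $[-1,1]$. So the integral is $1/l$ for odd $l$ and zero for even $l$. Comparing the displays proves the claim. ∎

**Proof of Theorem 5.2.** Fix a prior. Let $U=(Y_1,Y_2,Y_3)$ be white-noise observations of three further tasks, drawn independently given $\omega$.

Consider the Bayes estimator $F(y)=\mathbb E[f\mid D_j,Y=y]$. It is the average of $A_Ky$ with weights proportional to the Gaussian densities of covariance $K+I/t$. These covariances lie in a compact set of positive definite matrices. Hence $F$ is smooth, with a polynomially bounded Jacobian.

Apply Lemma D.1 conditionally on $(\omega,D_j)$. The resulting $A$ depends only on $(D_j,U)$, so
$$
\mathbb E\phi_t(K_j^U)\le\mathbb E\mathcal R_t(A,K)\le r_j .
$$
By Lemma B.1(i),
$$
\ell_j=\mathbb E\mathcal R_t(A_{\bar K_j},K_j^U)\le r_j+t\,\mathbb E\|K_j^U-\bar K_j\|_F^2 .
$$
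The $Y_i$ are independent given $\omega$, so Lemma 4.2 gives $I(U;\omega\mid D_j)\le\frac32\mathbb E\lambda_t(\bar K_j)$. Lemma 4.1 now yields
$$
\sum_{i\ge j}(\ell_i-r_i)\le6\kappa t\,\mathbb E\lambda_t(\bar K_j)\le6\kappa t^2L\,\ell_j . \tag{D.1}
$$
The first inequality holds at every precision $t>0$.

Both $\ell_j$ and $r_j$ are nonincreasing, and $r_j\le\ell_j$. Revealing $\omega$ shows that $r_m\ge\mathbb E\phi_t(K)$. Hence $\ell_m\le\mathbb E\operatorname{tr}K\le(1+t)r_m\le e^Lr_m$. Lemma B.2 with $u_j=\ell_j$, $\Gamma=r_m$ and $c=6\kappa t^2L$ completes the proof of (a).

For (b), the Bayes risk of the given learner is at least $r_m$ under every prior. Apply Lemma B.3 to the instances at which its risk is finite, with $\Sigma_\omega=K_\omega$ and $\gamma_\omega$ equal to $1+\epsilon$ times that risk. ∎

## Appendix E. Proof of Theorem 5.3

Fix $j\ge m$. Suppose we observe $D_j$, $i$ sampled labels, and an independent white-noise observation of $f$ at precision $\tau\ge0$. Let $M(i,\tau)$ be the minimum mean squared error for $f$. Let $J(i,\tau)$ be twice the mutual information between $f$ and the last two observations, given $D_j$.

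Define $\tilde M$ and $\tilde J$ in the same way for the surrogate model in which $f\sim\mathcal N(0,\bar K_j)$ given $D_j$. With $G_i=\sigma^{-2}\sum_{a\le i}e(x_a)e(x_a)^\top$ and $E=I+\bar K_j^{1/2}(G_i+\tau I)\bar K_j^{1/2}$,
$$
\tilde J(i,\tau)=\mathbb E\log\det E,\qquad\tilde M(i,\tau)=\mathbb E\operatorname{tr}\big[\bar K_j^{1/2}E^{-1}\bar K_j^{1/2}\big].
$$
The risk of a label-linear rule depends only on second moments. Hence $\ell_{j,i}=\tilde M(i,0)$ is the best label-linear risk in the true model, and it is nonincreasing in $j$.

The I-MMSE identity (Guo et al., 2005) states that $\partial_\tau J=M$ and $\partial_\tau\tilde J=\tilde M$. Both $M$ and $\tilde M$ are nonincreasing in $\tau$. Maximum entropy, concavity of $\log\det$ and operator convexity of the inverse give, respectively,
$$
J\le\tilde J,\qquad\tilde J(i,\tau)\le\tilde J(0,\tau+i/\sigma^2),\qquad\tilde M(i,0)\ge\tilde M(0,i/\sigma^2). \tag{E.1}
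$$

**Step 1: exchanging a label for white noise.** Assume $n_0\le i<n$ and $Q<\infty$. Let $\mathcal F$ contain the observations above and a fresh input $X$. Let $V_\gamma$ be the conditional variance of $f(X)$ given $\mathcal F$ and $\sqrt\gamma f(X)+\varepsilon$. The scalar identities of Guo et al. (2005, 2011), applied conditionally on $\mathcal F$, read
$$
J(i+1,\tau)-J(i,\tau)=\int_0^{1/\sigma^2}\mathbb EV_\gamma\,d\gamma,\qquad\frac d{d\gamma}\mathbb EV_\gamma=-\mathbb EV_\gamma^2 .
$$
Here $\mathbb EV_0=M(i,\tau)$. A conditional variance is at most the conditional squared error of any available estimator, so Jensen's inequality gives $\mathbb EV_\gamma^2\le Q$. Therefore
$$
J(i+1,\tau)\ge J(i,\tau)+\frac{M(i,\tau)}{\sigma^2}-\frac Q{2\sigma^4}\ge J\Big(i,\tau+\frac1{\sigma^2}\Big)-\frac Q{2\sigma^4}. \tag{E.2}
$$

**Step 2: comparison with the surrogate.** Put
$$
h=\frac{n_1}{\sigma^2+b},\qquad\tau=h+\frac{n_0}{\sigma^2},\qquad T=h+t,\qquad Q'=\frac{(n-n_0)Q}{2\sigma^4},\qquad\delta_j=\tilde J(0,T)-J(0,T)\ge0 .
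$$
Iterating (E.2) and then discarding $n_0$ labels gives $J(n,\tau)\ge J(0,T)-Q'$. With (E.1),
$$
\tau\,r_{m,n}\ge J(n,\tau)-J(n,0)\ge\tilde J(n,h)-\tilde J(n,0)-\delta_j-Q'\ge h\tilde M(n,h)-\delta_j-Q' .
$$

In the surrogate model, the posterior covariance $\Sigma$ after $n$ labels satisfies $\Sigma\preceq\bar K_j$. It therefore obeys Assumption 3.1(2). Subtract the posterior mean from $n_1$ fresh labels and apply the probe $h\Sigma(I+h\Sigma)^{-1}$. Lemma B.1(iii) gives $\tilde M(n+n_1,0)\le\mathbb E\phi_h(\Sigma)=\tilde M(n,h)$. Thus
$$
u_j:=\ell_{j,n+n_1}\le\Gamma+\delta_j/h,\qquad\Gamma:=(\tau\,r_{m,n}+Q')/h .
$$
This $\Gamma$ is the bracketed expression in the theorem.

**Step 3: summation.** By the I-MMSE identity, $\delta_i$ is the integral of $\ell_i-r_i$ over white-noise precisions in $[0,T]$. Integrating (D.1) gives $\sum_{i\ge j}\delta_i\le3\kappa T^2\,\mathbb E\lambda_T(\bar K_j)$.

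Put $T'=(n+n_1)/\sigma^2$, so that $T\le T'\le2t$. Lemma B.1(ii) and (E.1) give
$$
\mathbb E\lambda_T(\bar K_j)\le\mathbb E\lambda_{T'}(\bar K_j)\le4tL\,\mathbb E\phi_{T'}(\bar K_j)\le4tL\,u_j .
$$
Hence $\sum_{i\ge j}(u_i-\Gamma)_+\le c\,u_j$, with $c=48\kappa t^3L/h=48\kappa\beta(n/n_1)t^2L$.

Revealing $\omega$ and using the same convexity as in (E.1) gives $r_{m,n}\ge\mathbb E\phi_t(K)$. So $u_m\le\mathbb E\operatorname{tr}K\le(1+t)r_{m,n}\le e^L\Gamma$. Lemma B.2 completes the proof. ∎

## Appendix F. Proof of Proposition 6.1

Let $\delta\in(0,1)$ be chosen below. Put
$$
a=\delta n/m\le1,\qquad\Lambda=ma^2=\delta na,\qquad d=\lceil e^{8\Lambda}\rceil .
$$
Since $\Lambda\ge\delta^2/c$, we can choose $c\le\delta/16$ so small that $\Lambda\ge1$ and $\log(\Lambda/\delta)\le4\Lambda$.

Let $\mu$ be uniform on $\{\pm1\}^d$, and let $e(x)=x$. For $\omega\in\{1,\dots,d\}$, give the pair $(x,x^+)$ the density $1+a\,x_\omega x^+_\omega$. This is the law of two views whose $\omega$-th coordinates are noisy copies of one hidden sign. We have $\kappa=2$, $b=a$ and $K_\omega=a\,v_\omega v_\omega^\top$, where $v_\omega$ is a coordinate vector.

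**Training from scratch.** Let $\mathcal A$ keep only the coordinate of $\hat y$ that is largest in absolute value. Its output is the closest 1-sparse vector to $\hat y$, and $f$ is 1-sparse. Hence
$$
\|\hat f-f\|^2\le2\langle\hat y-f,\hat f-f\rangle\le2\sqrt2\,\|\hat y-f\|_\infty\|\hat f-f\| .
$$
Each coordinate of $\hat y-f$ is centered and sub-Gaussian with variance proxy $2/n$. So, for universal constants $C_1$ and $C_2$,
$$
R(\mathcal A;\omega)\le8\sup_{f\in B_\omega}\mathbb E\|\hat y-f\|_\infty^2\le C_1\log(2d)/n\le C_2\,\delta a .
$$
Choose $\delta$ so that $MC_2\delta\le1/16$.

**Label-linear learners.** Let $\hat f=\sum_ih_iy_i$. We may take $h_i\in\mathbb R^d$, by projection, and assume finite risk. Condition on $D_m$, and put $A=\sum_i\mathbb E[h_ix_i^\top\mid D_m]$. Bessel's inequality and Cauchy–Schwarz give $\|A\|_F^2\le n\sum_i\mathbb E[\|h_i\|^2\mid D_m]$. By Jensen's inequality, the conditional risk at $f=\sqrt a\,v_\omega$ is at least
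$$
\mathcal R_n(A,K_\omega)\ge a(1-A_{\omega\omega})^2+\frac1n\sum_iA_{ii}^2 .
$$

Let $\mathcal I=\{i:A_{ii}>1/2\}$ if this set has at most $na$ elements, and let $\mathcal I$ be empty otherwise. Whenever $\omega\notin\mathcal I$, the last display is at least $a/4$.

Now draw $\omega$ uniformly. The $\chi^2$ divergence of $P_\omega$ from $\mu\otimes\mu$ is $a^2$, so $I(\omega;D_m)\le\Lambda$. Fano's inequality for lists gives
$$
\Pr(\omega\in\mathcal I)\le\frac{\Lambda+\log2}{\log(d/(na))}\le\frac{2\Lambda}{8\Lambda-\log(\Lambda/\delta)}\le\frac12 .
$$
Some instance therefore has risk at least $a/8$. Finally,
$$
\frac a8=\frac a{16}+\frac{\delta n}{16m}\ge M\max_\omega R(\mathcal A;\omega)+c\,\frac nm .
$$

For Gaussian tasks in white noise, the risk of $A(D_m)Y$ is exactly $\mathbb E\mathcal R_n(A,K_\omega)$, so the same lower bound applies. The upper bound holds with $Y$ in place of $\hat y$, for every 1-sparse $f$. ∎
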